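# The Limits of Tailored Basis Functions in Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate linear program of Adelman (2007) bounds the optimal revenue of a network using fixed basis functions whose weights change with time. We determine how tight this bound can be when $K$ basis functions, besides the constant, are chosen in the best possible way for the instance. If the arrival probabilities are constant on each of $S$ time intervals, the worst-case ratio of the bound to the optimal revenue, over all networks and horizons, is $1+\Theta(S/K)$. The upper estimate is an existence result, and the lower estimate uses large networks. We also give a single-leg instance with $\tau$ periods on which every basis leaves an additive error $\Omega(\sqrt\tau/K^2)$, for $K$ up to a small multiple of $\tau^{1/4}$. Finally, we consider an unlimited basis whose bid prices are required to fall over time. The worst-case ratio is then exactly 2 under stationary demand, with multi-unit requests allowed. It is $\Theta(L)$ under general demand when each request uses one unit of at most $L$ resources.

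*Subject classifications:* revenue management: network, bid prices; dynamic programming: approximate, lower bounds.

## 1. Introduction

Many upper bounds in network revenue management come from a construction of Adelman (2007). The value of holding inventory $r$ in period $t$ is approximated by

$$h_t(r)=\theta_t+\sum_{k=1}^K V_{t,k}\,\phi_k(r), \tag{1}$$

and a linear program finds the weights that give the lowest bound satisfying the Bellman inequalities. With the basis $\phi_i(r)=r_i$, the weights are dynamic bid prices. Adelman proved that, when all arrival probabilities are positive, these prices can be taken nonincreasing in time, and he found that imposing this speeds up computation greatly. He also proposed trying stronger bases, and adding a rich component with static weights.

Our first aim is to find out how much can be gained by any choice of basis. We let $\phi_1,\dots,\phi_K$ be arbitrary functions, selected with full knowledge of the instance and unlimited computation. For a discounted infinite-horizon problem the question would be empty, since the value function alone is a perfect basis. In (1), the same functions must serve every period. Taking the value functions of all $\tau$ periods is exact, and the issue is what happens when $K$ is much smaller than $\tau$.

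Call an interval of periods with identical arrival probabilities a *season*. Let $\rho(S,K)$ be the worst ratio of the best bound to the optimal revenue, over instances with at most $S$ seasons. We prove that, for all $S,K\ge1$,

$$1+2^{-41}\,\frac SK\;\le\;\rho(S,K)\;\le\;1+784\,\frac SK .$$

We have not tried to optimize the constants. For $0<\varepsilon\le 1$, a relative error of $\varepsilon$ therefore takes $\Theta(S/\varepsilon)$ basis functions in the worst case. The numbers of resources, classes, seats, and periods do not enter.

The lower bound limits every method of generating a basis for (1). It also covers static components, since a static component of any size amounts to one tailored function. Its networks are large and artificial, so we add a lower bound for one leg and one fare, where bounded error already requires $\Omega(\tau^{1/4})$ functions. The upper bound builds its basis from the value function, and so it is not an efficient algorithm.

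Our second aim is to find out whether time monotonicity can be retained for stronger bases. In general it cannot. With monotone prices, no basis has a worst-case ratio below 2 under stationary demand with multi-unit requests. Under general demand, none improves on the worst-case order of the standard deterministic linear program. All of our results concern bounds, and we make no claim about the revenue of the associated policies.

The linear programming approach to approximate dynamic programming is due to Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003). In revenue management, most later work studies particular bases: affine (Tong and Topaloglu 2014, Vossen and Zhang 2015), separable (Kunnumkal and Talluri 2016a), or nonseparable (Laumer and Barz 2023). Kunnumkal and Talluri (2016b) limit how far the affine and separable bounds can fall below the deterministic one. The closest work is that of Adelman et al. (2025), who generate basis functions for a given instance and remark that the number needed has received little attention. For randomly sampled bases, rates of order $K^{-1/2}$ are known under regularity assumptions (Pakiman et al. 2025, Soheili et al. 2026). Rozada and Marques (2024) use low-rank finite-horizon value functions algorithmically. We know of no earlier rate that is uniform over networks and horizons, and of no earlier lower bound for bases chosen after seeing the instance.

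Several of our tools are borrowed. Averaging shifted solutions of a convex Bellman inequality is familiar from Krylov (2000), and our averaging kernel is a generalized Jackson kernel (DeVore and Lorentz 1993). The affine-plane network is adapted from Ma et al. (2024), who used it against the deterministic linear program. The counting argument in §4.2 is an instance of the principle that independent random variables resist low-dimensional approximation (see Malykhin 2024).

Section 2 gives the model. We prove the upper bound in §3 and the lower bounds in §4. Section 5 treats monotone bid prices.

## 2. Preliminaries

### 2.1. The Dynamic Program

There are $m$ resources with integer capacity vector $c$, and the state space is $\mathcal R=\{r\in\mathbb Z_+^m:r\le c\}$. Class $j$ pays $f_j>0$ and consumes the nonnegative integer vector $A^j$. In each period $t=1,\dots,\tau$, independently, at most one request arrives. It is of class $j$ with probability $p_{t,j}$, and it must be accepted or rejected at once. For $g:\mathcal R\to\mathbb R$, put

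$$G_tg(r)=\sum_{j:\,A^j\le r}p_{t,j}\big(f_j-g(r)+g(r-A^j)\big)^+ .$$

The value functions satisfy $v_t=v_{t+1}+G_tv_{t+1}$ with $v_{\tau+1}=0$. Each $v_t$ is nondecreasing in $r$, because extra inventory can be ignored.

A sequence $h=(h_t)$ with $h_{\tau+1}=0$ is *feasible* if

$$h_t(r)\ge h_{t+1}(r)+G_th_{t+1}(r) \tag{2}$$

for all $r$ when $t\ge2$, and for $r=c$ when $t=1$. These are the constraints of Adelman's program (D0). We say that $h$ is *feasible everywhere* if (2) holds for all $t$ and $r$.

**Lemma 1.**

(a) *The map $g\mapsto G_tg$ is convex, and $g\mapsto g+G_tg$ preserves order. If $g'-g$ is nondecreasing in $r$, then $G_tg'\le G_tg$.*

(b) *Let $h$ be feasible. Wherever (2) is imposed, $h_t\ge h_{t+1}$ and $h_t\ge v_t\ge0$.*

(c) *Let $h$ be feasible, let $R_t$ be the state at the start of period $t$, and let $T\le\tau+1$ be a stopping time. Every policy satisfies $h_1(c)\ge\mathsf E\,h_T(R_T)$. An optimal policy satisfies*

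$$h_1(c)-v_1(c)\ge\mathsf E\,[h_T(R_T)-v_T(R_T)]. \tag{3}$$

PROOF. Part (a) follows from the formula for $G_t$, and part (b) follows by backward induction. By (2), accumulated revenue plus $h_t(R_t)$ is a supermartingale under every policy. With $v$ in place of $h$, it is a martingale under an optimal policy. Optional stopping gives (c). □

### 2.2. The Best Bound from $K$ Basis Functions

Let $Z_K$ be the infimum of $h_1(c)$ over all functions $\phi_1,\dots,\phi_K$ and all feasible $h$ of the form (1). An instance has $S$ seasons if its horizon splits into $S$ intervals, on each of which $p_{t,j}$ does not depend on $t$. Define

$$\rho(S,K)=\sup\frac{Z_K}{v_1(c)},$$

where the supremum runs over all instances with at most $S$ seasons and $v_1(c)>0$.

The hybrid approximation in the appendix of Adelman (2007) adds a static term $\sum_lW_l\zeta_l(r)$ to (1). Once the weights $W_l$ are chosen, this term is a single function. Every hybrid bound with $K$ nonconstant dynamic basis functions is therefore at least $Z_{K+1}$.

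## 3. Approximations That Attain the Rate

Throughout this section, $g$ is feasible everywhere, each $g_t$ is nondecreasing in $r$, and $z=g_1(c)$. The main case is $g=v$. We replace $g$ by mixtures over time that span a space of small dimension.

### 3.1. Mixing over Time

**Lemma 2.** *Let $J$ be a random period in the same season as $t$. Suppose that functions $H$ and $H'$ satisfy*

(i) *$H'-\mathsf E\,g_{J+1}$ is nondecreasing in $r$, and*

(ii) *$H-H'\ge\mathsf E\,(g_J-g_{J+1})$.*

*Then $H\ge H''+G_tH''$ for every $H''\le H'$.*

PROOF. Since $G_J=G_t$, feasibility of $g$ and Lemma 1(a) give

$$H-H'\ge\mathsf E\,G_tg_{J+1}\ge G_t(\mathsf E\,g_{J+1})\ge G_tH' .$$

Now use order preservation. □

We will apply the lemma block by block. Split the horizon into blocks $\{t^-,\dots,t^+-1\}$ and fix a number $M$. Suppose that each block has functions $H_{t^-},\dots,H_{t^+}$ with two properties.

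- Each $H_t$ is a nonnegative combination of $g_{t^-},\dots,g_{t^+}$ with total weight $M$.
- For each $t$ in the block, the pair $(H_t,H_{t+1})$ satisfies (i) and (ii) for some $J$.

Let $h_t$ be the function $H_t$ of the block containing $t$. At the end of a block we have $h_{t^+}\le Mg_{t^+}\le H_{t^+}$. Lemma 2 therefore shows that $h$ is feasible everywhere, and $h_1(c)\le Mz$.

**Proposition 1.**

(a) *There is a sequence $h_t=\theta_t+W$, feasible everywhere, with $W$ nondecreasing and $h_1(c)\le2Sz$.*

(b) *For $K\ge2$, there is a sequence $h$ in the span of $K$ functions, feasible everywhere, with $h_1(c)\le2\lceil S/\lfloor K/2\rfloor\rceil z$.*

PROOF. Let $n(t)$ be the length of the season containing $t$, and let $\bar g^a$ be the average of $g_{u+1}$ over the periods $u$ of season $a$. In both parts, $J$ is uniform on the season of $t$.

For (a), take $W=\sum_a\bar g^a$ and $\theta_t=z\sum_{u\ge t}1/n(u)$. Apply Lemma 2 with $H=\theta_t+W$ and $H'=\theta_{t+1}+W$, taking $H''=0$ in the last period. Condition (i) is clear. Condition (ii) holds because $\mathsf E(g_J-g_{J+1})$ telescopes to at most $z/n(t)$. Finally, $W(c)\le Sz$ and $\theta_1=Sz$.

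For (b), let $q=\lceil S/\lfloor K/2\rfloor\rceil$, and form at most $\lfloor K/2\rfloor$ blocks of at most $q$ seasons each. In a block with $q'$ seasons, put $x_t=\sum_{u=t}^{t^+-1}1/n(u)\in[0,q']$ and

$$H_t=\sum_{a\text{ in the block}}\bar g^a+(2q-q')\,g_{t^+}+x_t\,(g_{t^-}-g_{t^+}).$$

These are nonnegative combinations of total weight $2q$, and they lie in the span of two functions. Condition (i) is clear, and

$$H_t-H_{t+1}=(g_{t^-}-g_{t^+})/n(t)\ge\mathsf E(g_J-g_{J+1}).\qquad\square$$

### 3.2. A Random Clock

To bring the factor close to one, we evaluate $g$ at the reading of a random clock. The clock must advance in almost every period, while its distributions span few dimensions.

**Lemma 3.** *For all integers $n\ge1$ and $k>56$, there are random integers $0\le U_0\le\dots\le U_n\le n$ such that*

(a) *$\mathsf P(U_s<U_{s+1})\ge1-56/k$ for every $s<n$, and*

(b) *the matrix with entries $\mathsf P(U_s=u)$ has rank at most $6k-4$.*

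PROOF. *Step 1: a random shift.* Let $\xi$ have a density on $[-\pi,\pi]$ proportional to $(\sin(kx/2)/\sin(x/2))^6$. This is a trigonometric polynomial of degree $3(k-1)$. The ratio of sines is at most $\min\{k,\pi/|x|\}$ in absolute value, and it is at least $2k/\pi$ for $|x|\le\pi/k$. Hence, with $\eta=7/k$,

$$\mathsf E\,\xi^4\le\frac{(12/5)\pi^5k}{(2\pi/k)(2k/\pi)^6}=\frac{3\pi^{10}}{160k^4}\le\eta^4 .$$

*Step 2: two time scales.* Let $\alpha(y)=(1-|y|)^+$, and let $F$ be the distribution function with density $\alpha$. For $|y|<1$, put $d(y)=\eta\,\alpha(y)^{-1/3}$ and

$$\beta(y)=\begin{cases}\alpha(y)-d(y)&\text{if }\alpha(y)\ge2d(y),\\0&\text{otherwise.}\end{cases}$$

Since $\alpha-2d\le\beta\le\alpha$ and $\int_{-1}^1\alpha^{-1/3}=3$, the integral $B=\int_{-1}^1\beta$ lies in $[1-6\eta,1]$. The function $\alpha$ is 1-Lipschitz. Wherever $\beta(y)>0$, it follows that

$$\mathsf E\big(\beta(y)-\alpha(y+\xi)\big)^+\le\mathsf E\big(|\xi|-d(y)\big)^+\le\frac{\eta^4}{d(y)^3}=\eta\,\alpha(y)\le2\eta\,\beta(y).$$

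Thus, for all $|y|<1$,

$$\mathsf E\min\{\beta(y),\alpha(y+\xi)\}\ge(1-2\eta)\beta(y). \tag{4}$$

*Step 3: the clock.* Choose $-1\le x_0<\dots<x_n\le1$ with $\int_{x_s}^{x_{s+1}}\beta=B/n$. Let $\omega$ be uniform on $(0,1)$ and independent of $\xi$, and set

$$U_s=\lfloor nF(x_s+\xi)+\omega\rfloor .$$

Given $\xi$, the probability that $U_s<U_{s+1}$ is

$$\min\Big\{1,\;n\int_{x_s}^{x_{s+1}}\alpha(y+\xi)\,dy\Big\}\ \ge\ n\int_{x_s}^{x_{s+1}}\min\{\beta(y),\alpha(y+\xi)\}\,dy,$$

where the inequality uses $B\le1$. By (4), the expectation is at least $(1-2\eta)B\ge1-8\eta$. This proves (a).

*Step 4: the rank.* Fix $u\in\{1,\dots,n\}$ and $\omega$, and let $y\in(-1,1)$ solve $nF(y)=u-\omega$. Then $U_s<u$ exactly when $\xi<y-x_s$. The number $y-x_s$ lies in $[-\pi,\pi]$. On that interval, the distribution function of $\xi$ is a linear function plus a trigonometric polynomial of degree $3(k-1)$. After averaging over $\omega$, the sequence $s\mapsto\mathsf P(U_s<u)$ is therefore a linear combination of

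$$1,\quad x_s,\quad\cos(lx_s),\quad\sin(lx_s)\qquad(l=1,\dots,3k-3). \tag{5}$$

Taking differences in $u$ gives (b). □

**Proposition 2.** *For every integer $k>56$, there is a sequence $h$ in the span of $(6k-4)S$ functions, feasible everywhere, with $h_1(c)\le z/(1-56/k)$.*

PROOF. Take the seasons as blocks, and let $M=1/(1-56/k)$. In a season of length $n$, set

$$H_{t^-+s}=M\,\mathsf E\,g_{t^-+U_s},\qquad s=0,\dots,n.$$

By Lemma 3(b), these functions span at most $6k-4$ dimensions.

For $t=t^-+s$, let $\mathcal E$ be the event $U_s<U_{s+1}$. Let $J$ have the distribution of $t^-+U_{s+1}-1$ given $\mathcal E$, so that $J$ lies in the season. Since $M\mathsf P(\mathcal E)\ge1$, the function $H_{t+1}-\mathsf E\,g_{J+1}$ is a nonnegative combination of the $g_u$. This gives (i). Since $g_u$ is nonincreasing in $u$,

$$H_t-H_{t+1}\ge M\mathsf P(\mathcal E)\,\mathsf E(g_J-g_{J+1})\ge\mathsf E(g_J-g_{J+1}),$$

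which is (ii). □

**Theorem 1.** *For all $S,K\ge1$, $\rho(S,K)\le1+784\,S/K$.*

PROOF. Take $g=v$. Proposition 1 gives $\rho(S,K)\le2+6S/K$, which suffices when $K<672S$. Otherwise $k=\lfloor K/(6S)\rfloor$ satisfies $k\ge112$ and $k\ge K/(7S)$. Proposition 2 then gives a ratio of at most $1+112/k\le1+784S/K$. □

The result extends to demand that changes gradually.

**Corollary 1.** *Suppose that the horizon splits into $S$ intervals such that, for some $\gamma\ge 1$, we have $p_{t,j}\le\gamma\,p_{u,j}$ for all $j$ whenever $t$ and $u$ lie in the same interval. Then $Z_K\le\gamma(1+784S/K)\,v_1(c)$.*

PROOF. Replace each probability by its minimum over the interval, and call the resulting operators $G'_t$. Then $G'_t\le G_t\le\gamma G'_t$, so $g=v$ is feasible everywhere for the new instance. Construct $h$ from $g$ as in Theorem 1. Each $h_t$ is nondecreasing in $r$, so

$$\gamma(h_t-h_{t+1})\ge G_th_{t+1}\ge G_t(\gamma h_{t+1}).$$

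Hence $\gamma h$ is feasible for the original instance. □

In the nonstationary experiments of Adelman (2007), each arrival probability follows one of two monotone curves, and each curve varies by a factor $O(\log\tau)$. For such demand, $O(\varepsilon^{-2}\log\log\tau)$ tailored functions give relative error $\varepsilon$ on every network.

## 4. Lower Bounds for Every Basis

Arbitrary basis functions may take enormous values at states that are hard to reach. One extra season removes this freedom.

**Lemma 4.** *For every instance $I$ and $\varepsilon>0$, there is an instance $I^+$ obtained by putting one season in front of $I$, whose optimal revenue exceeds that of $I$ by at most $\varepsilon$, with the following property. If a sequence is feasible for $I^+$ with objective value $Z$, then its restriction $h$ to the periods of $I$ is feasible everywhere, $h_1(c)\le Z$, and $0\le h_t(r)\le2Z$ for all $t$ and $r$.*

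PROOF. For each resource $i$, add a class that uses one unit of it and pays $\varepsilon/\sum_{i'}c_{i'}$. The new classes arrive only in the new season, each with probability $1/m$ per period. Make that season so long that, with probability at least $1/2$, every resource $i$ receives at least $c_i$ requests. Any given state can then be reached by the end of the season with probability at least $1/2$. Apply Lemma 1(b) and (c). □

### 4.1. Many Seasons

Let $q$ be a prime power and let $S\le q$. The *plane instance* has one resource of unit capacity for each point of $\mathbb F_q^2$, and one class of fare 1 for each line. Fix $S$ distinct directions. In period $a=1,\dots,S$, a request arrives for a uniformly random line of direction $a$. Lines of different directions meet, so the optimal revenue is 1.

**Lemma 5.** *There are distributions $\mu_1,\dots,\mu_S$ on $\mathcal R$ such that, if $h$ is feasible everywhere for the plane instance and $h_1(c)\le Z$, then*

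$$\mathsf E_{\mu_a}(h_a-h_{a+1})\ge\frac12-\frac Zq\qquad\text{for all }a .$$

PROOF. Let $R^x$ be the state obtained from $c$ by removing a uniformly random set of $x$ lines of direction $a$, and put $y_x=\mathsf E\,h_{a+1}(R^x)$. In that state $q-x$ lines of direction $a$ can still be sold, so (2) gives

$$\frac q{q-x}\,\mathsf E\,(h_a-h_{a+1})(R^x)\ge1-y_x+y_{x+1}.$$

Sum over $x=0,\dots,X-1$, where $X=\lceil q/2\rceil$. The right side adds up to at least $X-Z$, and the weights $q/(q-x)$ add up to at most $2X$. Let $\mu_a$ be the mixture of the laws of $R^x$ with these weights, normalized. If $Z\le X$, the mean under $\mu_a$ is at least $(X-Z)/(2X)\ge1/2-Z/q$. If $Z>X$, the claimed bound is negative and holds trivially. □

**Proposition 3.** *For all $S,K\ge1$, $\rho(S+1,K)\ge S/(10K)$.*

PROOF. Apply Lemma 4 to the plane instance. Take a feasible sequence of the form (1) with objective value $Z$, and let $h$ be its restriction. Consider the $S\times S$ matrix

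$$Q_{a,b}=\mathsf E_{\mu_a}(h_b-h_{b+1}).$$

It is nonnegative, its rank is at most $K+1$, and its row sums are at most $2Z$. It therefore has at most $K+1$ nonzero eigenvalues, each of modulus at most $2Z$. Comparing with the trace gives

$$S\Big(\frac12-\frac Zq\Big)\le2Z(K+1).$$

Since $S\le q$, we obtain $Z\ge S/(4K+6)\ge S/(10K)$. Let $\varepsilon\to0$ in Lemma 4. □

### 4.2. Many Basis Functions

When $K$ is large relative to $S$, we use a different instance. An optimal policy enters a random state at a random time, and the value of that state, as a function of time, records a string of independent bits. An accurate bound must reproduce most of the bits, which a space of small dimension cannot do.

**The instance $I(S,N)$.** Let $N\ge4$, $\delta=1/(4N)$, and $b_l=1/2+l\delta$ for $l=0,\dots,2N-1$. For $\sigma\in\{0,1\}^N$, put

$$\mathcal B_\sigma=\{b_{2i-2}:1\le i\le N\}\cup\{b_{2i-1}:\sigma_i=1\}.$$

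Let $\nu$ be a multiple of $4N$ with $12N/\sqrt\nu\le\delta/1000$. There are $S$ seasons of $n=4N2^N\nu$ periods each, so $\tau=Sn$. A *type* is a pair $(a,\sigma)$, where $a$ is a season. The classes and resources are as follows.

- *Plans.* Each type $(a,\sigma)$ has one plan for each $b\in\mathcal B_\sigma$. The plan consists of $\nu^2$ classes and a resource of capacity $b\nu$. Each of its classes uses one unit of that resource and pays $(1+b)/(b\nu)$. In each period of season $a$, the plan is requested with probability $\nu/n$, and the class is then uniform among its $\nu^2$ classes.
- *Triggers.* Each type $(a,\sigma)$ has one trigger class of fare 12. In each period of season $a$, it is requested with probability $2^{-N}/(2\tau)$.
- *Conflicts.* Any two triggers conflict, and so do any two classes from different plans. A trigger also conflicts with all classes in plans of other types. Each conflicting pair shares a resource of unit capacity that no other class uses.

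The classes of type $(a,\sigma)$ are never requested outside season $a$. In each period the plans have total probability at most $1/2$, and the triggers have total probability $1/(2\tau)$. All consumptions are 0 or 1.

Each class can be sold at most once. A policy can sell at most one trigger and can draw on at most one plan, which pays at most 2 in total. Therefore

$$v_1(c)\le12\cdot\tfrac12+2=8. \tag{6}$$

Let $r_{a,\sigma}$ be the state reached from $c$ by selling the trigger of type $(a,\sigma)$.

**Lemma 6.**

(a) *In state $c$, in a period followed by at least $\tau/2$ others, an optimal policy accepts every trigger and rejects every other class.*

(b) *If exactly $yn$ periods of season $a$ remain at the start of period $t$, where $0<y<1$, then*

$$|v_t(r_{a,\sigma})-\psi_\sigma(y)|\le\frac\delta{1000},\qquad\text{where }\ \psi_\sigma(y)=\max_{b\in\mathcal B_\sigma}(1+b)\min\{y/b,1\}.$$

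(c) *For $0\le\eta\le\delta/4$, the difference $\psi_\sigma(b_{2i-1}+\eta)-\psi_\sigma(b_{2i-2}+\eta)$ equals $\delta$ if $\sigma_i=1$, and is at most $\delta/2$ if $\sigma_i=0$.*

PROOF. (a) A trigger pays 12, which exceeds the bound (6). Selling a plan class rules out all triggers but one, and that one arrives with probability at most $2^{-N}/2\le1/32$. The total expected revenue is then at most $2+12/32$. Waiting for a trigger earns at least $12(1-e^{-1/4})>12/5$, which is more.

(b) From $r_{a,\sigma}$, only plans of type $(a,\sigma)$ can be sold. Let $Y_b$ count the distinct classes of plan $b$ requested from period $t$ on. The number of requests for the plan has mean $y\nu$ and variance at most $\nu$. The expected number of pairs of requests for the same class is at most $1/2$. Hence $\mathsf E|Y_b/\nu-y|\le2/\sqrt\nu$.

Committing to plan $b$ earns $(1+b)\min\{Y_b/(b\nu),1\}$, and no policy earns more than the largest of these quantities. There are at most $2N$ of them, and each is 3-Lipschitz in $Y_b/\nu$. The error is thus at most $12N/\sqrt\nu$.

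(c) Write $(1+b)\min\{y/b,1\}=1+y-\ell_b(y)$. Here $\ell_b(y)=y-b$ for $y\ge b$, and $\ell_b(y)=(b-y)/b\ge b-y$ otherwise. At $y=b_l+\eta$, the minimum of $\ell_b(y)$ over $\mathcal B_\sigma$ equals $\eta$ if $b_l\in\mathcal B_\sigma$, and it is at least $\delta-\eta$ if not. The difference in question is therefore $\delta$ when $\sigma_i=1$, and at most $2\eta$ when $\sigma_i=0$. □

Put $S_0=\lceil S/2\rceil$ and $s=\lceil S_0/2^{13}\rceil$.

**Proposition 4.** *Let $sN\ge64K$, and let $h$ be feasible for $I(S,N)$ and of the form (1). If $S>1$, suppose also that $h_t(r)\le18$ for all $t$ and $r$. Then*

$$h_1(c)-v_1(c)>2^{-16}/N .$$

PROOF. Suppose instead that $\Delta=h_1(c)-v_1(c)\le2^{-16}/N=2^{-14}\delta$. Write $e_t=h_t-v_t$, and let $\mathsf E_\sigma$ denote the average over $\sigma\in\{0,1\}^N$.

*Step 1: the error is small on a grid of times.* Let $a\le S_0$ and $0\le l<2N$, and let $o$ be an integer with $0\le o<n\delta/4$. Let $t(a,l,o)$ be the period at whose start $b_ln+o$ periods of season $a$ remain. These periods are distinct. Each is preceded by a period of season $a$, and at least $\tau/2$ periods remain at its start.

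Run an optimal policy, and let $T$ be the period after its first sale, or $\tau+1$ if there is none. By Lemma 6(a),

$$\mathsf P\big(T=t(a,l,o),\ R_T=r_{a,\sigma}\big)\ge\Big(1-\frac1{2\tau}\Big)^{\tau}\frac{2^{-N}}{2\tau}\ge\frac{2^{-N}}{4\tau}.$$

Insert this into (3), and average over the $n/(16N)$ values of $o$. For some $o$,

$$\sum_{a\le S_0}\sum_l\mathsf E_\sigma\,e_{t(a,l,o)}(r_{a,\sigma})\le64SN\Delta\le\frac{S_0N\delta}{128}. \tag{7}$$

Fix this $o$ and omit it from the notation.

*Step 2: the decrements of $h$ reveal the bits.* For $a\le S_0$, define $w^{a,\sigma}\in\mathbb R^{S_0\times N}$ by

$$w^{a,\sigma}_{a',i}=\frac{h_{t(a',2i-1)}(r_{a,\sigma})-h_{t(a',2i-2)}(r_{a,\sigma})}\delta .$$

These vectors are nonnegative. By (1), they all lie in one subspace of dimension at most $K+1$.

Let $x_i(\sigma)$ be the difference in Lemma 6(c) at $\eta=o/n$, divided by $\delta$. Thus $x_i(\sigma)=1$ if $\sigma_i=1$, and $x_i(\sigma)\le1/2$ otherwise. By (7) and Lemma 6(b),

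$$\sum_{a\le S_0}\sum_i\mathsf E_\sigma\big|w^{a,\sigma}_{a,i}-x_i(\sigma)\big|\le\Big(\frac1{128}+\frac1{500}\Big)S_0N\le\frac{S_0N}{100}. \tag{8}$$

The coordinates of $w^{a,\sigma}$ are decrements over nonoverlapping time intervals. When $S>1$, it follows that

$$\|w^{a,\sigma}\|_1\le18/\delta=72N. \tag{9}$$

*Step 3: combining seasons.* Choose a uniformly random set $\mathcal A\subseteq\{1,\dots,S_0\}$ of size $s$, and independent uniform strings $\sigma^a$ for $a\in\mathcal A$. Let $w=\sum_{a\in\mathcal A}w^{a,\sigma^a}$ and $P=sN$.

If $s>1$, then given $a\in\mathcal A$, any other season belongs to $\mathcal A$ with probability $(s-1)/(S_0-1)\le2^{-13}$. If $s=1$, there are no terms from other seasons. In either case, (8) and (9) give

$$\mathsf E\sum_{a\in\mathcal A}\sum_i|w_{a,i}-x_i(\sigma^a)|\le\frac P{100}+\frac{72P}{2^{13}}\le\frac P{50}.$$

Fix a set $\mathcal A$ for which this inequality holds conditionally.

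Guess that $\sigma^a_i=1$ exactly when $w_{a,i}>3/4$. A wrong guess requires a deviation of at least $1/4$, so the expected number of wrong guesses is at most $0.08P$. By Markov's inequality, at least half of the $2^P$ strings $(\sigma^a)_{a\in\mathcal A}$ are guessed with at most $P/6$ errors.

*Step 4: counting.* The guesses arise by thresholding the vectors of a subspace of dimension at most $K+1$. Any $K+2$ coordinates satisfy a nontrivial relation $\sum_\iota\lambda_\iota w_\iota=0$ on this subspace, and we may assume $\sum_\iota\lambda_\iota\ge0$. Then $\sum_\iota\lambda_\iota(w_\iota-3/4)\le0$. This excludes the pattern in which $w_\iota>3/4$ exactly where $\lambda_\iota>0$.

So no $K+2$ coordinates display all patterns. By the lemma of Sauer (1972), the number of possible guesses is at most $\sum_{i\le K+1}\binom Pi$.

Let $H_2$ be the binary entropy, so that $\sum_{i\le xP}\binom Pi\le2^{H_2(x)P}$ for $x\le1/2$. Since $K+1\le P/32$, Step 3 yields

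$$2^{P-1}\le2^{(H_2(1/32)+H_2(1/6))P}\le2^{0.86P}.$$

This is false, because $P\ge64$. □

**Theorem 2.** *For all $S,K\ge1$, $\rho(S,K)\ge1+2^{-41}S/K$. This remains true when all consumptions are restricted to 0 or 1.*

PROOF. If $S>40K$, Proposition 3 gives $\rho(S,K)\ge(S-1)/(10K)\ge1+S/(40K)$.

If $S=1$, apply Proposition 4 to $I(1,64K)$. With (6), this gives $\rho(1,K)\ge1+2^{-25}/K$.

Now let $2\le S\le40K$. The value of $s$ for $S-1$ seasons is at least $S/2^{15}$. Take

$$N=\max\{4,\lceil64K/s\rceil\}\le2^{22}K/S,$$

and apply Lemma 4 to $I=I(S-1,N)$. Let $v^*\le8$ be the optimal revenue of $I$. Consider a feasible sequence of the form (1) for $I^+$, with objective value $Z$. Either $Z>9$, or its restriction is bounded by 18 and Proposition 4 applies. In both cases $Z\ge v^*+2^{-16}/N$. Letting $\varepsilon\to0$ gives

$$\rho(S,K)\ge1+2^{-19}/N\ge1+2^{-41}S/K.\qquad\square$$

### 4.3. A Single Leg

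Consider one resource of capacity $c$ and a horizon of $\tau=2c$ periods. There is one class, which uses one unit, pays 1, and arrives with probability $1/2$ in each period. The deterministic linear program overestimates the optimal revenue of this instance by $\Theta(\sqrt\tau)$.

**Theorem 3.** *There is an absolute constant $\gamma_0>0$ such that, for this instance,*

$$Z_K-v_1(c)\ge\gamma_0\frac{\sqrt\tau}{K^2}\qquad\text{whenever }1\le K\le\gamma_0\tau^{1/4}.$$

PROOF. Put $N=4(K+1)$ and $\ell=\lfloor\sqrt\tau/N\rfloor$. By taking $\gamma_0$ small, we may assume that $\tau$ is large and $\ell\ge12\tau^{1/4}$.

Index functions by the number $s$ of periods remaining. Accepting every request is optimal, so $v(s,r)=\mathsf E\min\{r,Y_s\}$, where $Y_s$ is binomial with parameters $s$ and $1/2$. Let $h$ be feasible and of the form (1), and put $e=h-v$.

Suppose that $s\le8\sqrt\tau$ and $1\le r\le6\sqrt\tau$. By the local central limit theorem, the inventory with $s$ periods left equals $r$ with probability at least $\gamma_1/\sqrt\tau$, for an absolute $\gamma_1>0$. Hence (3) gives

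$$h_1(c)-v_1(c)\ge\frac{\gamma_1}{\sqrt\tau}\sum_{1\le r\le6\sqrt\tau}e(s,r). \tag{10}$$

For $i,k\in\{1,\dots,N\}$ and an integer $o\in[0,\ell/8]$, let $s_i=8\ell i$ and $r_k=4\ell k+o$. Associate with any function $x(s,r)$ the matrix

$$Q^o[x]_{i,k}=\frac{2x(s_i,r_k)-x(s_i,r_k-\ell)-x(s_i,r_k+\ell)}\ell .$$

Then $Q^o[v]_{i,k}=\mathsf E(1-|Y_{s_i}-r_k|/\ell)^+$. This matrix is nonnegative, and its row sums are at most 1. Its diagonal entries are at least $3/4$, because $\mathsf E|Y_{s_i}-r_i|\le o+\sqrt{s_i}/2\le\ell/4$. With $\|\cdot\|_1$ denoting the sum of absolute entries, we get $\|Q^o[v]-I\|_1\le N/2$.

On the other hand, $Q^o[h]$ has rank at most $N/4$. Let $\Pi$ be the orthogonal projector onto its kernel. The entries of $\Pi$ have modulus at most 1, so

$$\|I-Q^o[h]\|_1\ge\operatorname{tr}\big((I-Q^o[h])\Pi\big)\ge3N/4 .$$

It follows that $\|Q^o[e]\|_1\ge N/4$ for each of at least $\ell/8$ values of $o$.

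Each value $e(s_i,r)\ge0$ appears at most once in these matrices, with a coefficient of modulus at most $2/\ell$. For some $i$, therefore, the sum in (10) at $s=s_i$ is at least $\ell^2/64$. Since $\ell\ge\sqrt\tau/(16K)$, the theorem follows. □

In particular, a hybrid approximation with a fixed number of dynamic functions has error of order at least $\sqrt\tau$ on this instance, whatever its static component.

## 5. The Cost of Monotone Bid Prices

Call $h$ *time-monotone* if the marginal value $h_t(r)-h_t(r-\mathbf e_i)$ is nonincreasing in $t$, for every resource $i$ and every state with $r_i\ge1$. Here $\mathbf e_i$ is the $i$th unit vector. Equivalently, $D_t=h_t-h_{t+1}$ is nondecreasing in $r$ for every $t$. For the affine basis, this is the condition $V_{t,i}\ge V_{t+1,i}$ of Adelman (2007, Theorem 2).

Let $Z_{\rm mon}$ be the least value of $h_1(c)$ over all feasible time-monotone sequences, with no restriction on the basis. It is known that optimal network controls need not have time thresholds (Bertsimas and Popescu 2003). The following example shows that monotonicity can already weaken the bound on a small hub-and-spoke network.

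EXAMPLE 1. A hub has two inbound and two outbound legs, each with one seat. Itinerary $(i,k)$ uses inbound leg $i$ and outbound leg $k$, and pays 1. No request arrives in period 1. Period 2 brings $(1,1)$ or $(2,2)$, and period 3 brings $(1,2)$ or $(2,1)$, each with probability $1/2$. The optimal revenue is 1.

Let $h$ be feasible and time-monotone. Put $x=h_3(c)\ge1$, and let $y$ be the average of $h_3$ over the two states that follow a sale in period 2. Inequality (2) at $c$ gives $D_2(c)\ge1-x+y$. Averaging (2) over those two states and using monotonicity gives $2D_2(c)\ge1-y$. Hence $h_1(c)\ge x+(2-x)/3\ge4/3$.

For the general result we use one published fact. Suppose that each class uses one unit of each of at most $L$ resources. Then the value $z_{\rm LP}$ of the deterministic linear program satisfies $z_{\rm LP}\le(L+1)v_1(c)$ (Ma et al. 2020, Ma et al. 2024).

**Theorem 4.**

(a) *Over instances with stationary demand and arbitrary integer consumptions, the supremum of $Z_{\rm mon}/v_1(c)$ equals 2.*

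(b) *Let $L\ge2$. Over instances in which each class uses one unit of each of at most $L$ resources, the supremum lies between $L/8$ and $L+1$. It is at least $L/4$ if $L$ is a prime power.*

PROOF. (a) The sequence in Proposition 1(a) is time-monotone, which gives the upper bound.

For the lower bound, take one resource with $c=\nu^2$ seats and let $\tau=2\nu$. Class 1 uses one seat and pays 1. Class 2 uses all $c$ seats and pays $\nu$. Each arrives with probability $1/2$ in every period. A sale of either class excludes the other, so $v_1(c)\le\nu+1$.

Let $h$ be feasible and time-monotone, and suppose that $Z=h_1(c)\le2\nu$. For $t\ge2$, the class 1 term of (2) gives

$$D_t(c)\ge\frac1c\sum_{r=1}^cD_t(r)\ge\frac1{2c}\sum_{r=1}^c\big(1-h_{t+1}(r)+h_{t+1}(r-1)\big)\ge\frac12-\frac1\nu .$$

With $k=\lceil\sqrt\nu\rceil$, we also have $h_{\tau-k+1}(c)\ge v_{\tau-k+1}(c)\ge\nu(1-2^{-k})$. Adding the decrements for $t=2,\dots,\tau-k$ yields

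$$Z\ge(2\nu-k-1)\Big(\frac12-\frac1\nu\Big)+\nu(1-2^{-k})=(2-o(1))\,\nu .$$

(b) Let $V\ge0$ be optimal dual prices for the resources in the deterministic linear program, and put

$$h_t(r)=V\cdot r+\sum_{u\ge t}\sum_jp_{u,j}\,(f_j-V\cdot A^j)^+,\qquad t\le\tau .$$

This sequence is feasible and time-monotone, and $h_1(c)=z_{\rm LP}\le(L+1)v_1(c)$.

Conversely, let $q$ be the largest prime power not exceeding $L$, so that $q\ge L/2$. Take the plane instance with $q$ directions, preceded by one period without requests. Its optimal revenue is 1. Let a feasible time-monotone sequence have objective value $Z$, and let $h$ be its restriction to the plane instance. By Lemma 5,

$$Z\ge\sum_{a=1}^qD_a(c)\ge\sum_{a=1}^q\mathsf E_{\mu_a}D_a\ge\frac q2-Z .$$

Therefore $Z\ge q/4$. □

Under stationary demand, then, $K$ tailored functions with unrestricted weights have worst-case ratio $1+\Theta(1/K)$. With monotone bid prices, one tailored function already achieves the ratio 2, and no number of further functions lowers it.
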